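# The multi-period precedence constrained knapsack problem under random prices: Nested pits for proportional costs, PSPACE-hardness for general costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study open-pit mine production scheduling when the metal price is random and the schedule may react to it. The LP relaxation is then a multistage stochastic program of exponential size. If costs are proportional to tonnage and the discounted price is a supermartingale, we show that an optimal policy follows the deterministic nested pits and adapts only its pace. The condition on the price is necessary for this to hold in every mine. For Markov prices and constant capacity, the policy is computed in polynomial time. With general costs, written in binary, computing the LP value to a prescribed number of digits is PSPACE-complete. This holds for the binomial martingale price model, with any fixed volatility and discount rate, even when the precedence graph is a forest.

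*Keywords:* Precedence Constrained Knapsack Problem, Open-pit Mining, Multistage Stochastic Programming

## 1 Introduction

In the Multi-period Precedence-Constrained Knapsack Problem (MPPCKP), the blocks of a mine are assigned to periods so as to maximize discounted profit, subject to slope precedences and one capacity per period. Moreno, Espinoza and Goycoolea [11] (see also [3]) showed that its LP relaxation is solved by a single chain of nested pits [10], obtained from the *critical multipliers* of a parametric closure problem. Their model takes the metal price as known. In practice the price changes over the life of the mine, and the operator responds. In this paper we ask when the same pits remain optimal, and how hard the problem is when they do not.

The real options literature studies the response to prices for a homogeneous reserve [2], or for investments made in a fixed order [6,13]. Without precedences, it is known that uncertainty can reverse the order in which grades are mined [15]. For block models, adaptive scheduling has been approached with scenario-based integer programs [1], index heuristics [5] and dynamic programming methods [14]. Regarding complexity, two-stage stochastic linear programming is #P-hard [7,9]. Following Papadimitriou [12], Dyer and Stougie [7] proved PSPACE-hardness of multistage programs in which decisions affect probabilities, and conjectured that this dependence is not needed. In our problem the only randomness is one exogenous price.

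Formally, let $G=(\mathcal V,\mathcal A)$ be an acyclic digraph, where $(v,v')\in\mathcal A$ means that block $v'$ *requires* block $v$. Let
$$P=\{x\in[0,1]^{\mathcal V}: x_{v'}\le x_v\ \ \forall (v,v')\in\mathcal A\}.$$
The vertices of $P$ are the pits. Block $v$ has metal content $g_v\ge0$, cost $k_v\ge0$ and weight $q_v\ge0$. The discount factor is $\alpha\in(0,1)$. The prices $\pi_1,\dots,\pi_T>0$ evolve on a finite scenario tree whose nodes have positive probability, and $E_t$ denotes expectation given the information of period $t$.

A *policy* chooses, from that information, the fraction $x^t_v$ of each block mined by period $t$. Figure 1 gives the resulting LP. The *integer problem* also requires $x^t_v\in\{0,1\}$.

$$
\begin{aligned}
\max\quad & E\sum_{t=1}^T \alpha^t(\pi_t g-k)\cdot(x^t-x^{t-1})\\
\text{s.t.}\quad & q\cdot(x^t-x^{t-1})\le c_t && t=1,\dots,T\\
& x^t\in P,\quad x^{t-1}\le x^t && t=1,\dots,T\\
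& x^0=0
\end{aligned}
$$

Fig. 1. The LP relaxation of the stochastic MPPCKP

Even for a binomial price, this LP has more than $2^{T-1}$ variables per block. In Section 2 we reduce it to a one-dimensional problem in two cases:

(a) $k=\beta q$ for a scalar $\beta$, and $\alpha^t\pi_t$ is a supermartingale. That is, the price is never expected to grow faster than the discount rate.

(b) $q=g$, with arbitrary costs and prices. This covers a limit on metal output, and also the problem without capacities.

For Markov prices and constant capacity, both cases are solved in polynomial time. In Section 3 we show that the general LP is PSPACE-complete for a binomial martingale price. Hence, in that model, the LP is intractable when random prices, a capacity and general costs are all present, and polynomial when any one of them is removed.

## 2 Computing optimal policies: Following the nested pits

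In this section we treat both cases at once. We suppose that mining block $v$ in period $t$ has discounted profit
$$A_tp_v-B_tq_v ,$$
where $A_t>0$ and $B_t$ are known in period $t$. In case (a), take $p=g$, $A_t=\alpha^t\pi_t$ and $B_t=\beta\alpha^t$. In case (b), take $p=-k$, $A_t=\alpha^t$ and $B_t=-\alpha^t\pi_t$. In both cases $A$ is a supermartingale.

### 2.1 The extraction sequence

We recall the deterministic construction [8,11], allowing multipliers of either sign. For each real $\lambda$, the problem $\max\{(p-\lambda q)\cdot x:x\in P\}$ has a unique maximal optimal pit, which grows as $\lambda$ decreases. The distinct pits $S_0\subset\dots\subset S_m$ can be computed in polynomial time. Their tonnages are $0=w_0<\dots<w_m=Q$, where $Q=\sum_v q_v$, and any two consecutive pits are optimal for a common multiplier.

For $w\in[w_{j-1},w_j]$, let $z(w)$ be the convex combination of $S_{j-1}$ and $S_j$ with tonnage $w$. Then $z$ is nondecreasing, and $\varphi(w)=p\cdot z(w)$ is concave and piecewise linear. Since $z(w)$ is optimal for some multiplier,
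$$p\cdot x\le\varphi(q\cdot x)\qquad\forall x\in P. \tag{1}$$

**Theorem 2.1** *For a positive process $A$, the following are equivalent.*

(i) *$E_tA_{t+1}\le A_t$ for all $t<T$.*

(ii) *For every $G,p,q,B$ and all capacities, the LP has an optimal policy of the form $x^t=z(w^t)$, $t=1,\dots,T$.*

**Proof.** Put $A_{T+1}=B_{T+1}=0$, and define $\delta_t=A_t-E_tA_{t+1}$ and $\eta_t=B_t-E_tB_{t+1}$. Since $x^t$ is known in period $t$, summation by parts shows that the value of a policy is
$$E\sum_{t=1}^T\big(\delta_t\,p\cdot x^t-\eta_t\,q\cdot x^t\big). \tag{2}$$

Assume (i), so that $\delta_t\ge0$. Replace each $x^t$ by $z(q\cdot x^t)$. The new policy uses the same information, is nondecreasing, and mines the same tonnage in every period. It is therefore feasible. By (1), no term of (2) decreases, which proves (ii).

Conversely, suppose that at some node of period $t$ we have $a=A_t<E_tA_{t+1}=b$. Take two unrelated blocks with $p=(2,1)$ and $q=(1,1)$. Let $B=0$ and $c_t=c_{t+1}=1$, with all other capacities zero. From that node, a policy that follows $z$ and mines $w\in[0,1]$ in period $t$ earns at most
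$$2aw+(2-w)b\le\max\{2b,\,2a+b\}.$$
Mining the poorer block first earns $a+2b$, which is larger. So (ii) fails. □

### 2.2 The extraction rate

It remains to choose the tonnages $w^t$. Suppose that (i) holds and that $c_t=c\in(0,\infty]$ for all $t$. Suppose also that the information is a Markov chain $s_1,\dots,s_T$, given explicitly, and that $A_t,B_t$ depend only on $t$ and $s_t$. Let $V_{T+1}=0$ and, for $w\in[0,Q]$,
$$
\begin{aligned}
H_t(s,w)&=\delta_t(s)\varphi(w)-\eta_t(s)w+E\big[V_{t+1}(s_{t+1},w)\mid s_t=s\big],\\
V_t(s,w)&=\max\{H_t(s,w'): w\le w'\le\min(w+c,Q)\}.
\end{aligned}
$$

**Algorithm 1.** Adaptive Critical Multiplier Algorithm

(i) Compute the pits $S_0,\dots,S_m$ and the function $\varphi$.

(ii) For $t=T,\dots,1$ and each state $s$, compute $H_t(s,\cdot)$, its smallest maximizer $w^*_t(s)$, and $V_t(s,\cdot)$.

(iii) Start from $w^0=0$. In period $t$, let $w^t$ be the point of $[w^{t-1},w^{t-1}+c]$ closest to $w_t^*(s_t)$, and set $x^t=z(w^t)$.

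**Theorem 2.2** *Under the assumptions of this subsection, Algorithm 1 computes an optimal LP policy in polynomial time.*

**Proof.** By Theorem 2.1 and (2), the recursion above is the dynamic program for an optimal policy. If $H=H_t(s,\cdot)$ is concave with maximizer $w^*$, then
$$
V_t(s,w)=\begin{cases}H(w+c)& w\le w^*-c,\\ H(w^*)& w^*-c\le w\le w^*,\\ H(w)& w\ge w^*.\end{cases}
$$
This function is concave, and the maximum is attained as in step (iii). Since $\delta_t\ge0$, backward induction shows that all the functions are concave and piecewise linear.

In each period a breakpoint either stays or moves left by $c$. So all breakpoints lie in the set $\{w_j-ic: 0\le j\le m,\ 0\le i\le T\}$, which has polynomial size. □

**Corollary 2.3** *Keep the assumptions of Theorem 2.2.*

(i) *If $c=\infty$, Algorithm 1 solves the integer problem exactly.*

(ii) *If all weights are $1$ and $c$ is an integer, one can compute in polynomial time an integer policy whose value is below the LP optimum by at most $E[A_1]\max_j\sum_{v\in S_j\setminus S_{j-1}}|p_v|$.*

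**Proof.** If $c=\infty$, the breakpoints stay in $\{w_0,\dots,w_m\}$, so every $x^t$ is a pit.

In case (ii) every $w^t$ is an integer. As in the TopoSort heuristics of [11], take a topological ordering that has each $S_j$ as a prefix, and replace $z(w^t)$ by its first $w^t$ blocks. The two vectors differ only inside one set $S_j\setminus S_{j-1}$. The bound follows from (2) and $E\sum_t\delta_t=E[A_1]$. □

## 3 Hardness of the LP relaxation for general costs

In this section we fix rationals $\alpha\in(0,1)$ and $u>1$, and use the binomial model [4]. Here $\pi_t=u^{J_t}$ and $J_1=0$. In each period the *level* $J_t$ rises by one with probability $1/(u+1)$, and otherwise falls by one, so $\pi$ is a martingale. The horizon $T$ is given in unary and the other data in binary.

**Theorem 3.1** *Fix $\alpha$ and $u$ as above, and let the capacity $c>0$ be the same in all periods.*

(i) *The LP value can be computed to within $2^{-b}$, for $b$ given in unary, in polynomial space.*

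(ii) *This task is PSPACE-hard under polynomial-time Turing reductions, and so is finding the first-period decision of an optimal policy. Both statements hold when $G$ is a forest (ignoring directions), $q\in\{0,1\}^{\mathcal V}$, and $g,k$ are nonnegative integers. They also hold for the integer problem.*

For part (ii) we evaluate a quantified Boolean formula, a PSPACE-complete problem [16]. The current price carries too little information to store a truth assignment. However, a falling price path with occasional rallies does leave a record, in the blocks that each rally made worth mining. Each quantifier is then simulated by a block whose extraction is almost a matter of indifference, and is settled by the conditional probability that the next such block will be mined.

As in (2), the value of a policy can be written as
$$\sum_{t=1}^T\gamma_t\,E\big[(\pi_tg-k)\cdot x^t\big], \tag{3}$$
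where $\gamma_t=\alpha^t-\alpha^{t+1}$ for $t<T$ and $\gamma_T=\alpha^T$.

### 3.1 Release dates

We use the capacity only to keep time. In the *release problem* there is no capacity, but some blocks may not be mined before a given period. Its LP has only constraints of the form $x\le x'$ and integer bounds, so its vertices are integral.

Given a release problem, assign weight $0$ to all its blocks, and let $c$ exceed their number. For each $t$, add $c$ *clock blocks* of date $t$, with $q=1$, $k=0$ and $g=M(T+1-t)$. Here $M$ is an integer larger than the sum of $g_v+u^Tk_v$ over the original blocks. Replace each release date $t$ by the requirement of a private clock block of date $t$. A forest remains a forest.

**Lemma 3.2** *The optimal policies of this instance with capacity $c$ are those that mine every clock block at its date and solve the release problem optimally.*

**Proof.** Take any feasible policy. Modify it by mining each clock block at its date, and by setting $x_v^t=0$ whenever $v$ requires, directly or not, a clock block of date later than $t$. The result is feasible.

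Consider a node of period $t$. Let $e$ be the weight of clock blocks of date at most $t$ that the original policy has left unmined. At most $ct$ has been mined, so at most $e$ of the later clock blocks has been mined. Hence the modification raises the contribution of the clock blocks to $g\cdot x^t$ by at least $Me$. It lowers each other coordinate by at most $e$.

Since $\pi_t\ge u^{-T}$, the choice of $M$ makes the term of (3) at this node strictly larger if $e>0$. If $e=0$, nothing changes at the node. Finally, the policies with $e=0$ at every node correspond exactly to the policies of the release problem. □

### 3.2 The single block case

Consider one block with $g=1$ and cost $k$, still unmined in period $t$. Let $n=T-t$ and $\kappa=k/\pi_t$, and measure values in units of $\alpha^t\pi_t$. Mining now gives $1-\kappa$. Let $W_n(\kappa)$ be the optimal value of waiting, with $W_0=0$, and let
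$$D_n(\kappa)=1-\kappa-W_n(\kappa).$$

The function $W_n$ is a maximum, over stopping rules, of affine functions with slopes in $[-\alpha,0]$. It is nondecreasing in $n$, and $0\le W_n\le\alpha$ because $\pi$ is a martingale. So the slopes of $D_n$ lie in $[-1,-(1-\alpha)]$, and $D_n$ has a unique root $\kappa_n\in[1-\alpha,1]$. For $n\ge1$ we claim that
$$\kappa_n\le\kappa_{n-1}<u\kappa_n. \tag{4}$$

The first inequality follows from $W_n\ge W_{n-1}$. Suppose that $u\kappa_n\le\kappa_{n-1}$. Starting from the ratio $\kappa_n$, mining is then optimal in the next period after either price move, so $W_n(\kappa_n)=\alpha(1-\kappa_n)$. This forces $\kappa_n=1$, contradicting $u\kappa_n\le 1$.

The affine pieces of $D_n$ have rational coefficients with $O(T)$ digits, and $D_n$ can be evaluated by backward induction on the price lattice. Thus the roots can be found exactly by bisection, in polynomial time.

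For $t<T$ and $|j|\le T$, a *trigger at $(t,j)$* is a block released in period $t$, with $g=1$ and $k=\kappa u^j$. With $n=T-t$, the rational $\kappa$ is chosen so that
$$\max\{\kappa_{n-1}/u,\ \kappa_n-(1-\alpha)/2\}<\kappa<\kappa_n ,$$
and so that $\kappa\ne\kappa_{n'}u^i$ for all $n'<T$ and $|i|\le2T$. By (4), such a $\kappa$ can be found in polynomial time.

The trigger *fires* in period $s\ge t$ if $k/\pi_s<\kappa_{T-s}$. There are no ties, so the unique optimal policy for a trigger alone is to mine it when it first fires. Fix an integer $d$ with $(1-\alpha)u^{d-1}\ge1$. A trigger at $(t,j)$ has three properties.

(T1) It fires in every period $s\ge t$ with $J_s\ge j$, since $\kappa<\kappa_n\le\kappa_{T-s}$.

(T2) For $i\ge1$, it does not fire in period $t+i$ if $J_{t+i}\le j-i$, since $\kappa u^i>\kappa_{n-1}u^{i-1}\ge\kappa_{n-i}$.

(T3) It never fires at a level at most $j-d$, since $\kappa u^d>(1-\alpha)u^{d-1}\ge1$.

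### 3.3 Extension to a quantified formula

Consider a formula $\mathsf Q_1\xi_1\cdots\mathsf Q_N\xi_N\,\psi$, where $\psi$ is a nonempty conjunction of clauses. Define
$$t_i=1+7di,\qquad \ell_i=-3di,\qquad T=t_N .$$
For $i=1,\dots,N$, the *sensors* $a_i$ and $b_i$ are triggers at
$$(t_{i-1}+3d,\ \ell_{i-1}-d)\quad\text{and}\quad(t_{i-1}+6d,\ \ell_{i-1}-2d),$$
respectively. They stand for the literals $\xi_i$ and $\neg\xi_i$. Let $\sigma_i\in\{0,1\}^{2i}$ record which of $a_1,b_1,\dots,a_i,b_i$ have fired by period $t_i$. We need two facts.

(F1) At levels below $\ell_i$, no sensor of index at most $i$ fires. This is (T3).

(F2) The price paths
$$\downarrow^{2d}\,\uparrow^{d}\,\downarrow^{3d}\,\uparrow^{d}\qquad\text{and}\qquad\downarrow^{4d}\,\uparrow^{2d}\,\downarrow^{d}$$
both lead from $(t_{i-1},\ell_{i-1})$ to $(t_i,\ell_i)$. By (T1) and (T3), the first fires $a_i$ but not $b_i$, and the second fires $b_i$ but not $a_i$. Neither fires a trigger at $(t_{i-1},\ell_{i-1})$ after period $t_{i-1}$: use (T2) for the first $d$ steps and (T3) afterwards.

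Let $f_N$ be obtained from $\psi$ by replacing each literal with the bit of its sensor. For $i<N$, let
$$f_i(\sigma)=f_{i+1}(\sigma,1,0)\vee f_{i+1}(\sigma,0,1)$$
if $\mathsf Q_{i+1}$ is existential, and use $\wedge$ if it is universal. Every $f_i$ is monotone, and $f_0=1$ exactly when the formula is true.

We build a release problem out of a sequence of groups of blocks. A block requires only blocks of its own or earlier groups. For now, we optimize each group with the policies of the earlier groups fixed. The first three groups are as follows.

1. A separate copy of the appropriate sensor for each occurrence of a literal in $\psi$.
2. For each clause, a block with $g=0$ and $k=1$, released in period $T$. For each literal of the clause, a block with $g=2u^T$ and $k=0$, which requires the clause block and that literal's sensor copy.
3. A block $y_N$ with $g=1$ and $k=0$, which requires all clause blocks.

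Each of these groups has a unique best policy. Since $\pi_T\ge u^{-T}$, a clause block is mined exactly when one of its sensors has fired. So $y_N$ is mined, in period $T$, exactly when $f_N(\sigma_N)=1$.

Next, for $i=N-1,\dots,0$, take a trigger at $(t_i,\ell_i)$, with cost $k=\kappa u^{\ell_i}$. Split it into two blocks $y_i$ and $y_i'$, and add a reward block $r_i$. These three blocks form the next group, with parameters $\mu,\varepsilon$ that depend on $i$.

| Block | Metal | Cost | Release | Requires |
|---|---|---|---|---|
| $y_i$ | $1-\mu$ | $k$ | $t_i$ | none |
| $y_i'$ | $\mu$ | $0$ | $t_i+1$ | $y_i$ |
| $r_i$ | $\varepsilon$ | $0$ | none | $y_i,\ y_{i+1}$ |

**Lemma 3.3** *One can choose $\mu,\varepsilon\in(0,1)$ in polynomial time so that this group has the following unique best policy. It mines $y_i$ in period $t_i$ if $J_{t_i}>\ell_i$, or if $J_{t_i}=\ell_i$ and $f_i(\sigma_i)=1$. Otherwise it mines $y_i$ at the first later firing of its trigger, if there is one. It mines $y_i'$ and $r_i$ as early as allowed.*

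**Proof.** We use downward induction on $i$. The claim about $y_i'$ and $r_i$ follows from (3), so only the time of mining $y_i$ has to be decided. Choose $\varepsilon>0$ smaller than $(1-\alpha)/2$, smaller than $(1-\alpha)\kappa(1-1/u)$, and smaller than every $|D_{T-s}(k/u^j)|$ with $1\le s\le T$ and $|j|\le T$. The last numbers are positive by the choice of $\kappa$.

*Periods $s>t_i$.* The pair $y_i,y_i'$ acts as the trigger. In units of $\alpha^s\pi_s$, the block $r_i$ adds between $0$ and $\varepsilon$ to the value of mining, and likewise to the value of waiting. By the choice of $\varepsilon$, the decision is that of the trigger alone.

*Period $t_i$.* Let $n=T-t_i$. Mining $y_i$ now leaves $y_i'$ for the next period, which loses $(1-\alpha)\mu$ compared with mining the whole trigger. Let $Y_s$ indicate that $y_{i+1}$ is mined by period $s$. Let $I_s$ indicate that the trigger of $y_i$ has not fired in periods $t_i+1,\dots,s$. By (3), the advantage of mining over waiting is
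$$D_n(k/\pi_{t_i})-(1-\alpha)\mu+\varepsilon L,
\qquad
L=\frac{1}{\alpha^{t_i}\pi_{t_i}}\,E_{t_i}\sum_{s>t_i}\gamma_s\pi_sI_sY_s\in[0,1]. \tag{5}$$

We evaluate $L$ when $J_{t_i}=\ell_i$. Only terms with $s\ge t_{i+1}$ and $I_s=1$ contribute. For these, the level has stayed below $\ell_i$ since period $t_i+1$, by (T1). Hence (F1) gives $\sigma_{i+1}=(\sigma_i,a,b)$, where the bits $a,b$ depend only on the path after $t_i$.

By the policy already found for $y_{i+1}$, the variable $Y_s$ equals $0$, $1$ or $f_{i+1}(\sigma_i,a,b)$. Which of these cases occurs again depends only on the path after $t_i$. Therefore
$$L=C+\sum_{a,b\in\{0,1\}}\omega_{ab}\,f_{i+1}(\sigma_i,a,b),$$
where $C$ and the $\omega_{ab}$ are nonnegative, sum to at most $1$, and do not depend on the history up to $t_i$. They are computed by a forward recursion over periods and levels, carrying a constant number of flags. Taking $s=t_{i+1}$ and the two paths of (F2), we see that
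$$\omega=\min\{\omega_{10},\omega_{01}\}>0 .$$

Define a threshold $\theta\in[0,1]$ by
$$
\theta=\begin{cases}C+\omega_{11}+\omega/2&\text{if }\mathsf Q_{i+1}=\exists,\\ C+\omega_{11}+\omega_{10}+\omega_{01}-\omega/2&\text{if }\mathsf Q_{i+1}=\forall.\end{cases}
$$
If $f_i(\sigma_i)=1$, monotonicity gives $f_{i+1}(\sigma_i,1,1)=1$, and so $L\ge\theta+\omega/2$ for either quantifier. If $f_i(\sigma_i)=0$, monotonicity gives $f_{i+1}(\sigma_i,0,0)=0$, and so $L\le\theta-\omega/2$.

Set $\mu=(D_n(\kappa)+\varepsilon\theta)/(1-\alpha)$. Since $0<D_n(\kappa)<(1-\alpha)/2$, we have $0<\mu<1$. The advantage (5) becomes
$$D_n(k/\pi_{t_i})-D_n(\kappa)+\varepsilon(L-\theta).$$
At level $\ell_i$ the first two terms cancel. The advantage is then positive if $f_i(\sigma_i)=1$, and negative otherwise. At any other level their difference has absolute value at least $(1-\alpha)\kappa(1-1/u)>\varepsilon$. So the advantage is positive above $\ell_i$ and negative below it.

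Finally, $C$ and the $\omega_{ab}$ depend on the earlier groups only through the firing rules of their triggers. Thus the number of digits does not grow from one group to the next. □

We can now put the groups together.

**Proof of Theorem 3.1.** (ii) Choose an integer $R\ge2$, with polynomially many digits, such that under every integer policy the value of each group is a multiple of $1/R$ and lies in $[-R,R]$. Number the groups $h=0,1,2,\dots$ starting from the last one. Multiply the metal contents and costs of group $h$ by $(4R^2)^h$.

Any loss in one group now exceeds the total possible gain in all later groups. Moreover, later groups never restrict earlier ones, because they can be left unmined. Hence the unique optimal integer policy is the one obtained above by optimizing the groups in turn. As the release problem has integral vertices, this is also its unique LP optimum.

We have $t_0=1$ and $\ell_0=J_1=0$. By Lemma 3.3, the optimal policy mines $y_0$ in period $1$ exactly when the formula is true.

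The precedence graph is a tree. Each clause forms a subtree attached to $y_N$, which is followed by the path $y_N,r_{N-1},y_{N-1},\dots,r_0,y_0$, and each $y_i'$ is a leaf. Clear denominators and apply Lemma 3.2. This gives an instance of the required form, and proves hardness of the first-period decision.

Now form a second instance, with the same clock blocks, in which $y_0$ is released in period $2$. By uniqueness, the two optimal values are equal if the formula is false, and differ by at least $1/R$ if it is true. Both instances have integral optima, so the conclusions also hold for the integer problem.

(i) Take an optimal policy. For a small $\rho>0$, multiply each coordinate by $1-\rho$ and round it down to a multiple of $2^{-h}$, where $2^{-h}Q\le\rho c$. This map is monotone, so it preserves the order constraints. The tonnage of each period is at most $(1-\rho)c+2^{-h}Q\le c$. By (3), the value changes by at most $(\rho+2^{-h})\sum_v(g_v+k_v)$, which is below $2^{-b}$ for suitable $\rho$ and a polynomial $h$.

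The best value over such rounded policies is found by depth-first recursion over the $T$ periods. At each node one tries every grid vector and both price moves. This uses polynomial space. □

## 4 Scope of the Results

Theorem 3.1 uses numbers with polynomially many digits and blocks of weight zero, and its precedence graphs are forests rather than slope patterns. It does not rule out coarse approximations. Indeed, stopping after $H$ periods loses at most $\alpha^{H+1}\sum_v g_v$. For fixed $\alpha$, an error of $\epsilon\sum_v g_v$ is therefore attainable in time polynomial in the input size and $1/\epsilon$.

We leave two cases open. The first is the complexity for unit weights and small integer data. The second is the complexity for proportional costs when the discounted price is not a supermartingale, as can happen under mean reversion. There, Theorem 2.1 shows only that the nested pits can fail to be optimal.
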